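\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cav}{\operatorname{cav}}

\title{Counting the Bait: A Short Proof of Gans's Theorem\\ on Appearance Design under Perfect Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A defender holds a fixed mixture of genuine objects and decoys and commits to how each will look. An attacker can use an object, leave it alone, or pay a fixed fee to learn privately and with certainty whether it is real. \citet{gans2026} finds the defender's best policy when catching the attacker is sufficiently valuable and ties favour the defender. His proof constructs and verifies a concave envelope in each of three cost regimes. This paper proves the same theorem, for every fee and every decoy share, from two inequalities: decoys cannot be too common among the objects that are attacked, or too rare among those that are spared. No envelope is constructed, and the same two inequalities serve in all three regimes.
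\end{abstract}

\section{Introduction}\label{sec:introduction}

A sender who designs information has many signals to choose from, but may care about very little of what they do. With two states and two final actions, only two numbers matter: how often the receiver acts, and how often it does so in a given state. To show that a signal is optimal, it is enough to restrict those numbers.

Take a defender who mixes fake access keys, or traps, with real ones. An intruder who uses a real key does damage, and one who uses a trap gives itself away. The defender decides which keys look alike. The intruder may buy a covert and perfectly accurate test before using a key. Theorem~1 of \citet{gans2026} solves this problem when ties favour the defender and detection is valuable enough that the defender welcomes an untested attack by an intruder who is just willing to make it. If traps are scarce, all objects look alike and are attacked. If they are abundant enough, all objects look alike and are avoided. In between, the objects are divided into an attacked pool and an avoided pool, whose compositions depend on whether the test is expensive, moderately priced or cheap.

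The proof given here sorts objects by what finally happens to them. A trap is attacked only if the intruder thought traps unlikely enough to skip the test. This puts a ceiling on the trap share among attacked objects. A genuine object is spared only if the intruder thought traps likely enough to walk away. This puts a floor on the trap share among spared objects. Testing cannot upset either bound, because it adds only genuine objects to the first group and only traps to the second. If an attacked pool at the ceiling is profitable, a better policy would have to attract more attacks than the proposed one, and there are not enough genuine objects for that. If the pool makes a loss, a better policy would have to attract fewer attacks, and the floor shows that this uses up too many traps.

The closest earlier argument, and apparently the only other proof of the theorem, is that of \citet{gans2026}. It follows the concavification method of \citet{kamenica2011}. For each cost regime it proposes a piecewise-linear function and checks that the function is concave, that it dominates the defender's posterior payoff and that it is the least such function. The expensive-test regime rests on a separate proposition about the game without testing. The model, thresholds and optimal policies below are all Gans's. The contribution is the upper bound, which replaces those three constructions and their verification.

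The ideas behind that bound have well-known antecedents. Restricting outcomes by obedience constraints is the approach surveyed by \citet{bergemann2019}, and \citet{toikka2022} use action probabilities as the variables of a persuasion problem. \citet{matyskova2023} show, for uniformly posterior-separable learning costs, that a sender can supply whatever the receiver would otherwise learn, and give a solution method that does not rely directly on concavification. Counting a tested object with the group in which it ends up is in the same spirit. No result from any of these papers is assumed below.

\section{The appearance game}\label{sec:game}

An object is a trap, $\omega=\mathsf D$, with probability $q\in[0,1]$, and is otherwise genuine, $\omega=\mathsf G$. Attacking a genuine object gives the attacker $v-c$ and the defender $-L$. Attacking a trap gives the attacker $-(c+\ell)$ and the defender $B$. Not attacking gives both zero. The parameters satisfy $v>c>0$, $\ell\geq0$ and $B,L>0$.

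The defender publicly commits, at no cost, to any \emph{appearance experiment} $\sigma(\cdot\mid\omega)$. The attacker sees the appearance $s$ and forms the posterior $\mu\triangleq\Prb(\omega=\mathsf D\mid s)$. It then chooses, possibly at random, among three plans. It can attack blindly. It can abstain. Or it can test, paying $k\geq0$ to learn $\omega$, after which it attacks exactly when the object is genuine. The expected payoffs are
\begin{equation}
\begin{array}{l|cc}
&\text{attacker}&\text{defender}\\ \hline
\text{blind attack}&(1-\mu)(v-c)-\mu(c+\ell)&d(\mu)\triangleq(B+L)\mu-L\\
\text{test}&(1-\mu)(v-c)-k&-(1-\mu)L\\
\text{abstention}&0&0
\end{array}
\label{eq:payoffs}
\end{equation}
An indifferent attacker picks the plan that the defender prefers. When $k=0$ and the state is already known, it does not test. Let $w_k(\mu)$ be the defender's resulting payoff, and let $V_k\triangleq\cav w_k$ be the least concave majorant of $w_k$ on $[0,1]$.

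As usual, $V_k(q)$ is the supremum of the defender's payoff over experiments with finitely many appearances, and every finitely supported distribution of posteriors with mean $q$ comes from such an experiment.\footnote{These facts are standard \citep{kamenica2011} and have short proofs. For $0<q<1$, weights $\pi_i$ on posteriors $\mu_i$ with mean $q$ are generated by $\sigma(s_i\mid\mathsf D)=\pi_i\mu_i/q$ and $\sigma(s_i\mid\mathsf G)=\pi_i(1-\mu_i)/(1-q)$. For $q\in\{0,1\}$ the distribution is a point mass. Conversely, posteriors always average to $q$. The supremum of $\sum_i\pi_iw_k(\mu_i)$ over these distributions dominates $w_k(q)$ because point masses are allowed, is concave in $q$ because distributions can be mixed, and lies below every concave majorant by Jensen's inequality.} \emph{Pooling} is the experiment with a single appearance.

\section{Attacked and spared objects}\label{sec:counting}

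Define
\[
\widehat\mu\triangleq\frac{v-c}{v+\ell}\in(0,1),\qquad
\mu_-(k)\triangleq\frac{k}{c+\ell},\qquad
\mu_+(k)\triangleq1-\frac{k}{v-c}.
\]
At these posteriors the attacker is indifferent between, respectively, blind attack and abstention, blind attack and testing, and testing and abstention. Comparing the rows of \eqref{eq:payoffs} gives
\begin{equation}
\begin{aligned}
\text{blind attack is a best response}&\iff\mu\leq m_k\triangleq\min\{\widehat\mu,\mu_-(k)\},\\
\text{abstention is a best response}&\iff\mu\geq p_k\triangleq\max\{\widehat\mu,\mu_+(k)\}.
\end{aligned}
\label{eq:best-responses}
\end{equation}
Put $\bar k\triangleq(c+\ell)\widehat\mu=(v-c)(1-\widehat\mu)$. If $k\geq\bar k$, then $m_k=p_k=\widehat\mu$. If $k<\bar k$, then $m_k=\mu_-(k)<\widehat\mu<\mu_+(k)=p_k$.

Given an experiment and an attacker strategy, let $\lambda$ be the probability that the object is attacked, with or without a test. Let $T$ be the probability that it is a trap and is attacked. The defender's expected payoff is
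\begin{equation}
U=BT-L(\lambda-T)=(B+L)T-L\lambda.
\label{eq:U}
\end{equation}

\begin{proposition}\label{prop:count}
For every experiment and every best response of the attacker, however ties are broken,
\begin{equation}
T\leq m_k\lambda
\qquad\text{and}\qquad
q-T\geq p_k(1-\lambda).
\label{eq:count}
\end{equation}
Consequently,
\begin{align}
U&\leq\lambda\,d(m_k),\label{eq:ceiling}\\
U&\leq d(q)-(1-\lambda)\,d(p_k).\label{eq:floor}
\end{align}
\end{proposition}

\noindent The inequalities in \eqref{eq:count} are the ceiling and the floor on trap shares. Bound \eqref{eq:ceiling} values the attacked objects directly. Bound \eqref{eq:floor} starts from the payoff $d(q)$ of having every object attacked and deducts what is forgone on the spared ones.

\section{The optimal appearance experiment}\label{sec:design}

Detection is sufficiently valuable when
\begin{equation}
B(v-c)>L(c+\ell),\qquad\text{or equivalently}\qquad d(\widehat\mu)>0.
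\label{eq:high}
\end{equation}
Let $\underline k\triangleq L(c+\ell)/(B+L)$, so that $d(\mu_-(k))$ has the sign of $k-\underline k$. Because $\mu_-(\bar k)=\widehat\mu$, condition \eqref{eq:high} gives $\underline k<\bar k$. Finally, let $n_k\triangleq1$ if $k>\underline k$, and $n_k\triangleq\mu_+(k)$ if $k\leq\underline k$.

\begin{theorem}[{\citealp[Theorem~1]{gans2026}}]\label{thm:design}
Under \eqref{eq:high}, for all $k\geq0$ and $q\in[0,1]$,
\begin{equation}
V_k(q)=
\begin{cases}
d(q),&q\leq m_k,\\[4pt]
\dfrac{n_k-q}{n_k-m_k}\,d(m_k),&m_k<q<n_k,\\[8pt]
0,&q\geq n_k.
\end{cases}
\label{eq:value}
\end{equation}
No experiment gives the defender more. The first value is attained by pooling, followed by blind attack, and the third by pooling, followed by abstention. The second is attained by the experiment with posteriors $m_k$ and $n_k$, followed by blind attack at $m_k$ and abstention at $n_k$. These two posteriors depend on the testing cost as follows.
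\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=0.1em]
\item For $k\geq\bar k$: $(m_k,n_k)=(\widehat\mu,1)$ and $d(m_k)>0$.
\item For $\underline k<k<\bar k$: $(m_k,n_k)=(\mu_-(k),1)$, with $m_k<\widehat\mu$ and $d(m_k)>0$.
\item For $0\leq k\leq\underline k$: $(m_k,n_k)=(\mu_-(k),\mu_+(k))$ and $d(m_k)\leq0$.
\end{enumerate}
\end{theorem}

\noindent The proof does not distinguish regime (i) from regime (ii). Only the sign of $d(m_k)$ matters. Take $m_k<q<n_k$. When the sign is positive, \eqref{eq:ceiling} rewards a higher attack probability, and $\lambda$ rises until every genuine object is attacked. The remaining objects are all traps, which is why $n_k=1$. When the sign is negative, bound \eqref{eq:ceiling} falls with $\lambda$ while bound \eqref{eq:floor} rises, and the optimum is where they cross. The floor then binds, which is why $n_k=\mu_+(k)$.

The case of equality in the same argument shows that the two-pool design is usually the only optimal one.

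\begin{corollary}\label{cor:unique}
Assume \eqref{eq:high}, $k\notin\{0,\underline k\}$ and $m_k<q<n_k$. Under every optimal experiment, with probability one, the posterior lies in $\{m_k,n_k\}$ and the attacker does not test.
\end{corollary}

\noindent \citet{gans2026} observes that the optimum is not unique at the two excluded costs. At $k=0$ pooling is also optimal, and at $k=\underline k$ so is the experiment with posteriors $m_k$ and $1$.

\section{Conclusion}\label{sec:conclusion}

With a perfect covert test at a fixed price and sufficiently valuable detection, optimal appearance design follows from a ceiling on the trap share among attacked objects and a floor on the trap share among spared ones. The price of the test only moves those two limits. Perfect accuracy is essential to the count. A noisy test can send traps into the attacked group and genuine objects into the spared group, and the argument makes no claim about that case.

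\appendix
\section{Appendix: Proofs}\label{app:proofs}

Throughout, $m$, $n$ and $p$ stand for $m_k$, $n_k$ and $p_k$.

\subsection{Proposition \ref{prop:count}}

\begin{proof}
The attacker chooses its plan knowing only the appearance, so the probability of a trap given the appearance and the plan is still $\mu$. A trap is attacked only in a blind attack, and a genuine object is spared only under abstention without a test. By \eqref{eq:best-responses},
\begin{align}
T&=\E[\mu\,\mathbf 1_{\text{blind}}]\leq m\,\Prb(\text{blind})\leq m\lambda,\label{eq:chain}\\
(1-\lambda)-(q-T)&=\E[(1-\mu)\,\mathbf 1_{\text{abstain}}]\leq(1-p)\,\Prb(\text{abstain})\leq(1-p)(1-\lambda).\notag
\end{align}
These are the inequalities in \eqref{eq:count}. Each bounds $T$ from above, and substitution in \eqref{eq:U} gives \eqref{eq:ceiling} and \eqref{eq:floor}.
\end{proof}

\subsection{Theorem \ref{thm:design}}

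\begin{proof}
Items (i)--(iii) restate the definitions, using $\underline k<\bar k$ and the signs of $d(\widehat\mu)$ and $d(\mu_-(k))$. They show that $m<n$, that $n=1$ if $d(m)>0$, and that $n=p$ otherwise. Also, $d(p)\geq d(\widehat\mu)>0$. For $q>m$, put $\lambda^*\triangleq\max\{0,(n-q)/(n-m)\}$, so that the claimed value is $\lambda^*d(m)$.

\emph{Attainment.} By \eqref{eq:best-responses}, the attacker attacks blindly at $\mu\leq m$ and abstains at $\mu\geq n$. Ties do not alter this: testing is the defender's worst plan in \eqref{eq:payoffs}, and the other two plans are both best responses only if $\mu=m=\widehat\mu$, where $d>0$. Pooling therefore earns $d(q)$ for $q\leq m$ and $0$ for $q\geq n$. For $m<q<n$, weights $\lambda^*$ on $m$ and $1-\lambda^*$ on $n$ have mean $q$ and earn $\lambda^*d(m)$.

\emph{Optimality.} Take any experiment. Bound \eqref{eq:floor} gives $U\leq d(q)$, which settles $q\leq m$. For $q>m$, bound \eqref{eq:ceiling} gives $U\leq\lambda^*d(m)$ unless $(\lambda-\lambda^*)d(m)>0$. That leaves two cases.
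\begin{enumerate}[label=(\alph*),leftmargin=2.2em,itemsep=0.2em]
\item $d(m)>0$ and $\lambda>\lambda^*$. Then $n=1$. By \eqref{eq:count}, the object is genuine and attacked with probability $\lambda-T\geq(1-m)\lambda>(1-m)\lambda^*=1-q$, which is impossible.
\item $d(m)<0$ and $\lambda<\lambda^*$. Then $n=p$ and $\lambda^*>0$, so $q=\lambda^*m+(1-\lambda^*)p$. Since $d$ is affine, \eqref{eq:floor} gives $U<d(q)-(1-\lambda^*)d(p)=\lambda^*d(m)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Corollary \ref{cor:unique}}

\begin{proof}
The restrictions on $k$ give $m>0$ and $d(m)\neq0$. If $U=\lambda^*d(m)$, then \eqref{eq:ceiling} gives $(\lambda-\lambda^*)d(m)\geq0$, and cases (a) and (b) exclude strict inequality. Hence $\lambda=\lambda^*$, and \eqref{eq:U} gives $T=m\lambda$. Equality throughout \eqref{eq:chain} means that blind attack has probability $\lambda^*$ and almost surely occurs at $\mu=m$, and that attack after a test has probability zero. A test is a best response only when $1-\mu\geq k/(v-c)>0$, and it leads to an attack with probability $1-\mu$. So testing itself has probability zero. With the remaining probability $1-\lambda^*$ the attacker abstains, at posteriors that lie in $[p,1]$ and have mean $(q-\lambda^*m)/(1-\lambda^*)=n$. As $n$ is an endpoint of $[p,1]$, these posteriors equal $n$ almost surely.
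\end{proof}

\section*{Declarations}

\paragraph{Data availability.} The paper uses no data.

\paragraph{Use of generative artificial intelligence.} The text and proofs were produced by an AI system.

\end{document}
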